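# Monotone Variational Inclusions Are Determined by Countably Many Values but Need Not Be Solvable by Iterated Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the inclusion $0\in x-f(T(x))+\partial\varphi(x)$ in a separable Hilbert space. The map $T$ is relaxed Lipschitz with respect to $f$, is given only on $\operatorname{dom}\varphi$, and satisfies no closedness, boundedness or continuity condition. We prove that one value of $f\circ T$ at each point of a fixed countable set always determines the unique weak (Minty) solution. Yet if $\operatorname{dom}\varphi$ has empty intrinsic core, no Borel method recovers this solution for all such operators from countably many adaptively chosen values. In particular, no finite or countably transfinite iteration of limits does so. If the intrinsic core is nonempty, or if the operator is radially continuous or of saddle type, an explicit algorithm converges strongly.

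**Keywords**—Variational inclusions, Relaxed Lipschitz operators, Identity theorem, Solvability complexity index, Algorithm.

## 1. INTRODUCTION

Hassouni and Moudafi [1] proposed a resolvent method for variational inclusions in 1994, and Huang [2] carried it over to multivalued maps through the Hausdorff metric. Verma [3] worked instead with multivalued relaxed Lipschitz operators. Using this notion, Ahmad and Ansari [4] set out to solve inclusions whose operators have neither closed nor bounded values, by an algorithm that accepts an arbitrary element of each value. Their theorem also assumes $\|w_1-w_2\|\le m\|x_1-x_2\|$ for all $w_i\in T(x_i)$. The choice $x_1=x_2$ shows that $T$ is then single-valued.

Without that assumption one is left with a strongly monotone inclusion. Explicit methods are known for operators defined on the whole space [5,6], which are automatically locally bounded [7], and for constrained problems under boundedness hypotheses [8,9]. Unbounded values can occur only on a smaller domain, and the natural one is $\operatorname{dom}\varphi$.

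In this paper, we determine how far the aim of [4] can be achieved for such operators, with solutions understood in the weak sense of Minty.

1. Countably many values always determine the solution. This follows from an identity theorem for arbitrary monotone maps on closed convex sets (Theorem 3.1).
2. If $\operatorname{dom}\varphi$ has empty intrinsic core, the solution is not a Borel function of the values, however the evaluation points are chosen (Theorem 4.1). The solvability complexity index [10,11], which counts the successive limits that a problem requires, is therefore infinite. This already happens for exact solutions of maximal monotone complementarity problems on $\ell^2_+$.
3. One limit suffices for every other $\varphi$. It also suffices for every $\varphi$ when the operator is radially continuous or of saddle type, which includes subdifferentials (Theorem 6.1).

The closest results to Theorem 3.1 that we know reconstruct a monotone operator from a dense set in finite dimensions [12] or when its domain has interior points [13]. Both rest on local boundedness, which is absent here. Theorems 3.1 and 4.1 together parallel the result of Dougherty and Kechris [14] that antidifferentiation, although well defined, is not Borel. Our construction uses Minty's monotone networks [15] and the resisting oracles of Nemirovski and Yudin [16].

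## 2. PRELIMINARIES

Throughout, $H$ is a separable real Hilbert space and $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Put
$$X=\operatorname{dom}\varphi,\qquad J=(I+\partial\varphi)^{-1},\qquad h_w=\varphi+\tfrac12\|\cdot-w\|^2 .$$
Let $f:H\to H$, and let $T:X\to2^H$ have nonempty values. We assume only that $T$ is *relaxed Lipschitz with respect to $f$*: for some $k\le0$,
$$\langle f(w_1)-f(w_2),x_1-x_2\rangle\le k\|x_1-x_2\|^2,\qquad w_i\in T(x_i).$$
Equivalently, $M=-f\circ T$ is monotone. The problem of [4], with its auxiliary map $g$ equal to the identity, asks for $x\in X$ and $m\in M(x)$ such that
$$\langle x+m,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad\forall\,y\in X.\tag{2.1}$$
We call such an $x$ an *exact solution*. It need not exist when the graph of $M$ is not closed.

**Definition 2.1.** *A point $x^*\in X$ is a weak solution if*
$$\langle x^*+m,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0,\qquad\forall\,y\in X,\ m\in M(y).\tag{2.2}$$

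The following facts are standard.

**Lemma 2.1.** *There is exactly one weak solution $x^*$. Every exact solution equals $x^*$, and $x^*$ is unchanged if $M$ is replaced by a selection or by a monotone extension on $X$. If $-w\in M(z)$, then*
$$\tfrac12\|x^*-Jw\|^2\le h_w(z)-\min h_w.\tag{2.3}$$

**Proof.** For fixed $(y,m)$, the points satisfying (2.2) form a weakly compact set. If $x=\sum\lambda_iy_i$ is a convex combination and $m_i\in M(y_i)$, then
$$\sum\lambda_i\big[\langle x+m_i,y_i-x\rangle+\varphi(y_i)-\varphi(x)\big]\ge\tfrac12\sum\lambda_i\lambda_j\langle m_i-m_j,y_i-y_j\rangle\ge0 .$$
Existence follows from the Knaster–Kuratowski–Mazurkiewicz lemma. Testing two solutions at their midpoint and adding gives uniqueness. Uniqueness and monotonicity give the second sentence. Finally, (2.2) with $y=z$ gives $h_w(x^*)\le h_w(z)$, and strong convexity yields (2.3). ∎

**Definition 2.2.** *A query rule chooses $y_1\in X$ and $y_{n+1}=Q_n(m_1,\dots,m_n)\in X$, where the maps $Q_n$ are arbitrary and the answer $m_n$ is any element of $M(y_n)$. Let $\Sigma$ be the $\sigma$-algebra on $H^{\mathbb N}$ generated by all sets that depend on finitely many coordinates. A Borel method consists of a query rule and a $\Sigma$-measurable map $\Psi:H^{\mathbb N}\to H$. Its output is $\Psi(m_1,m_2,\dots)$.*

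Every function of finitely many answers is $\Sigma$-measurable. Strong and weak sequential limits, set equal to $0$ where they do not exist, preserve measurability. Countably many query rules can be interleaved into one. Hence Borel methods include all iterative algorithms and all finite or countably transfinite towers of limits of such algorithms. They may use complete knowledge of $\varphi$.

The *intrinsic core* $\operatorname{icr}X$ consists of the points $a\in X$ such that, for each $z\in X$, we have $a-\theta(z-a)\in X$ for some $\theta>0$. It is nonempty for finite-dimensional and for centrally symmetric convex sets. It is empty for the positive cones of $\ell^2$ and $L^2(0,1)$.

Fix $d_1,d_2,\ldots\in X$ such that the points $(d_i,\varphi(d_i))$ are dense in the graph of $\varphi$. Then
$$D=\operatorname{conv}\{(d_i,\varphi(d_i)):i\ge1\}+\{0\}\times[0,\infty)$$
is a dense convex subset of the closed convex set $\operatorname{epi}\varphi$.

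Let $m$ be a single-valued monotone map on a convex set $K$. A vector $w$ is *related to $m$ at $p\in K$* if $\langle m(z)-w,z-p\rangle\ge0$ for all $z\in K$. We use three observations.

- **(R1)** If $w,w'$ are related to $m$ at $p,p'$, then $\langle w-w',p-p'\rangle\ge0$. To see this, test both at the midpoint.
- **(R2)** If $K$ is closed, the set $K_R(m)$ of points that have a related vector of norm at most $R$ is closed, by weak compactness. These sets increase to $K$ as $R\to\infty$.
- **(R3)** On a polytope $P\subset K$ there is a bound $\langle m(q),z-q\rangle\le C$ for all $q,z\in P$, since monotonicity gives one when $z$ is a vertex. Hence the component of $m$ parallel to $P$ is bounded on $P$ near each relative interior point.

## 3. IDENTITY THEOREM

**Theorem 3.1.** (a) *Let $K$ be a closed convex subset of a Hilbert space, and let $m_1,m_2$ be single-valued monotone maps on $K$. If*
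$$\langle m_1(b)-m_2(a),b-a\rangle\ge0\tag{3.1}$$
*for all $a,b$ in a dense convex subset $K'$ of $K$, then (3.1) holds for all $a,b\in K$.*

(b) *Let $M_1,M_2:X\to2^H$ be monotone with nonempty values. If $M_1(q)\cap M_2(q)\ne\emptyset$ for every rational convex combination $q$ of the $d_i$, then $M_1$ and $M_2$ have the same weak solution.*

**Proof.** (a) Call an oriented segment $[a,b]\subset K$ *separating* if (3.1) fails. By monotonicity, its nondegenerate subsegments are separating too. Let $S$ be the closure of the union of all separating segments, and suppose $S\ne\emptyset$. If $q\notin S$, then $m_1(q)$ is related at $q$ to both $m_1$ and $m_2$.

By (R2) and Baire's theorem, there are $R$ and an open ball $U$ meeting $S$ with the following property. Each $p\in S\cap U$ has vectors $w_i(p)$ related to $m_i$ at $p$, with $\|w_i(p)\|\le R$ for $i=1,2$. Choose a separating segment $[a,b]\subset U$, and put
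$$e=\tfrac12(b-a),\qquad c=\tfrac12\langle m_2(a)-m_1(b),e\rangle>0 .$$
Take $a',b'\in K'\cap U$ within distance $\eta$ of $a,b$. For $|s|\le1$ and $0\le\tau\le1$, set
$$x(s)=\tfrac{1-s}2a+\tfrac{1+s}2b,\quad y(s)=\tfrac{1-s}2a'+\tfrac{1+s}2b',\quad p(s,\tau)=(1-\tau)x(s)+\tau y(s).$$

Suppose $p=p(s,\tau)\in S$ and $|s|\le\frac12$. Testing $w_1(p)$ at $b$ and $w_2(p)$ at $a$ gives
$$\langle w_1(p),e\rangle\le\langle m_1(b),e\rangle+O(\eta),\qquad\langle w_2(p),e\rangle\ge\langle m_2(a),e\rangle-O(\eta),$$
with constants depending only on $R$, $\|m_1(b)\|$ and $\|m_2(a)\|$. We may therefore fix $\eta$ so small that any two such points $p,p'$ satisfy
$$\langle w_2(p)-w_1(p'),d\rangle\ge c\qquad\text{whenever }\|d-e\|\le9\eta.\tag{3.2}$$

Fix $|s_0|\le\frac14$ and let $\chi(s,\tau)=\tau+16(s-s_0)^2$. We claim that $p(s,\tau)\in S$ whenever $\chi(s,\tau)<1$.

Otherwise, let $(s^*,\tau^*)$ minimize $\chi$ on the closure of $\{(s,\tau):p(s,\tau)\notin S\}$. Then $|s^*-s_0|<\frac14$ and $\tau^*<1$. Choose $(s_j,\tau_j)\to(s^*,\tau^*)$ with $q_j=p(s_j,\tau_j)\notin S$. We apply (R3) to $m_1$ and $P=\operatorname{conv}\{a,b,a',b'\}$.

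If $\tau^*=0$, write $q_j$ as a convex combination of $a$, $b$ and $y(s_j)$, and pair with $m_1(q_j)$. Since this vector is related to both maps,
$$0\le(1-\tau_j)\Big[\tfrac{1-s_j}2\langle m_2(a),a-q_j\rangle+\tfrac{1+s_j}2\langle m_1(b),b-q_j\rangle\Big]+\tau_jC .$$
The right side tends to $-(1-s^{*2})c<0$, a contradiction.

If $\tau^*>0$, then $p^*=p(s^*,\tau^*)$ is a relative interior point of $P$. Along a subsequence, the components of $m_1(q_j)$ parallel to $P$ converge to some $\nu$. By minimality and the closedness of $S$, the level curve of $\chi$ through $(s^*,\tau^*)$ is locally mapped into $S$. Its points with $s=s^*\pm\delta$ have images
$$p^\pm=p^*\pm\delta d+O(\delta^2),\qquad d=\partial_sp-32(s^*-s_0)\,\partial_\tau p,\qquad\|d-e\|\le9\eta .$$
Applying (R1) at $q_j$ and passing to the limit, we get
$$\langle w_2(p^-)-\nu,p^*-p^-\rangle\le0,\qquad\langle\nu-w_1(p^+),p^+-p^*\rangle\le0 .$$
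Thus $\langle w_2(p^-)-w_1(p^+),d\rangle\le O(\delta)$, contrary to (3.2). The claim follows.

Consequently $y(s_0)\in S$ for $|s_0|\le\frac14$. With $d=\frac12(b'-a')$, inequality (3.2) gives
$$\langle m_2(y(-\tfrac18)),d\rangle\ge\langle w_2(y(-\tfrac14)),d\rangle>\langle w_1(y(\tfrac14)),d\rangle\ge\langle m_1(y(\tfrac18)),d\rangle .$$
So $K'$ contains a separating segment, contrary to the hypothesis.

(b) Choose selections $m_i$ of $M_i$ that agree at the rational combinations. Let $a,b\in\operatorname{conv}\{d_i\}$, and let $P$ be the convex hull of the $d_i$ that occur with positive weight in $a$ or $b$. The midpoint $p$ of $[a,b]$ is a relative interior point of $P$.

Approach $p$ by rational combinations in $P$. By (R3), the common values have parallel components with a cluster point $\nu$, and
$$\langle m_2(a),b-a\rangle\le\langle\nu,b-a\rangle\le\langle m_1(b),b-a\rangle .$$
Apply (a) with $K=\operatorname{epi}\varphi$, $K'=D$ and the maps $(x,\tau)\mapsto(m_i(x),0)$. It shows that $x\mapsto\{m_1(x),m_2(x)\}$ is monotone on $X$. Lemma 2.1 completes the proof. ∎

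## 4. IMPOSSIBILITY THEOREM

**Theorem 4.1.** *Suppose $\operatorname{icr}X=\emptyset$. Then there is $\varepsilon_\varphi>0$ such that, for every Borel method, some single-valued monotone $M:X\to H$ has its weak solution at distance greater than $\varepsilon_\varphi$ from the output.*

We shall encode the winner of a well-founded game in the solution, while each answer reveals only a finite part of the game. This requires three lemmas.

A *tree* $\mathcal T$ is a set of nonnegative integers containing the root $0$, in which each node $n\ne0$ has a parent in $\mathcal T$ smaller than $n$. Write $\mathcal T|N$ for its restriction to $\{0,\dots,N-1\}$. Trees form a closed subset of a product of finite sets. A tree is *well founded* if it has no infinite branch. In such a tree, recursively call a node *marked* if none of its children is marked.

**Lemma 4.1.** *No Borel set of trees contains all well-founded trees with marked root and no well-founded tree with unmarked root.*

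**Proof.** The argument is classical. Consider the sets $A\subset2^{\mathbb N}$ that admit a continuous map from $2^{\mathbb N}$ to well-founded trees whose root is marked exactly on $A$. Clopen sets qualify, by using trees with one or two nodes.

If $A_1,A_2,\dots$ qualify, so does the complement of their union. Indeed, copy the trees increasingly into disjoint infinite sets of positive integers and attach them to a new root. Hence all Borel sets qualify.

A separating Borel set would thus have every Borel subset of $2^{\mathbb N}$ as a continuous preimage. This is impossible, because Borel ranks are unbounded below $\omega_1$ [17, Theorem 22.4]. ∎

Fix $0<\epsilon\le\frac12$. Let $Q=[0,\infty)^{\mathbb N}$, and let $c_{00}$ be the space of finitely supported sequences, with unit vectors $\mathbf e_n$. Put $\epsilon_n=4^{-n}\epsilon$ and $\kappa_n=\frac12(\epsilon_n/3)^n$. For integers $0\le\sigma<n$, define
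$$\gamma_{\sigma,n}=\epsilon_n(3/\epsilon_n)^\sigma,\qquad t_{\sigma,n}(\xi)=\gamma_{\sigma,n}\xi_n-\epsilon_n,$$
and let $Z_\sigma=\{\xi\in Q:t_{\sigma,n}(\xi)\ge2\text{ for all }n>\sigma\}$. These choices ensure that
$$t_{\sigma,n}(\xi)\ge0\ \text{ for all }n>\sigma\quad\Longrightarrow\quad\xi\in Z_\tau\ \text{ for all }\tau>\sigma.\tag{4.1}$$

**Lemma 4.2.** *Each node $\sigma$ of a well-founded tree $\mathcal T$ carries a set $\mathcal R_\sigma$ of quadruples $(\xi,G,v,\lambda)\in Q\times c_{00}\times[0,1]^2$, with $v+\lambda\le1$, having the following properties.*

- **(P1)** *Any two elements satisfy $\langle G-G',\xi-\xi'\rangle\le(v-v')(\lambda-\lambda')$.*
- **(P2)** *For every $\xi$ we have $(\xi,0,0,0)\in\mathcal R_\sigma$, and for each $\rho\in[0,1]$ some element over $\xi$ has $v+\lambda=\rho$.*
- **(P3)** *$0\le G_n\le\sum\gamma_{\tau,n}$, where the sum runs over the nodes $\tau<n$ of the subtree rooted at $\sigma$.*
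- **(P4)** *If $\xi\in Z_\sigma$, all elements over $\xi$ have $G=0$, and there is $c\in[0,\epsilon_\sigma]$ such that they satisfy the following. If $\sigma$ is marked, then $\lambda\le c$, with equality when $v>\epsilon_\sigma$. If $\sigma$ is unmarked, then $v\le c$, with equality when $\lambda>\epsilon_\sigma$.*
- **(P5)** *If $N>\sigma$ and $\xi_N\le\kappa_N$, the set of triples $(G,v,\lambda)$ over $\xi$ depends only on $\xi_1,\dots,\xi_N$ and $\mathcal T|N$, and $G_n=0$ for $n>N$.*

**Proof.** We use well-founded recursion. One may think of $v$ and $\lambda$ as voltage and current. The children are connected in a ladder with diodes, and voltage and current are then exchanged.

*Construction.* For $n>\sigma$, put $\mathcal S_n=\mathcal R_n$ if $n$ is a child of $\sigma$. Otherwise put $\mathcal S_n=\{(\xi,0,0,\rho):\xi\in Q,\ 0\le\rho\le1\}$, and count it as unmarked with $c=0$. Write $t_n=t_{\sigma,n}(\xi)$ and
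$$r_n=\epsilon_{\sigma+1}+\sum_{\sigma<j<n}\epsilon_j,\qquad\text{so that}\qquad0<r_n<r_n+\epsilon_n=r_{n+1}<\epsilon_\sigma .$$
Let $\mathcal E_n$ consist of the quadruples $(\xi,G,v,\lambda)$ with $(\xi,G,v,\lambda-r_n)\in\mathcal S_n$, together with the *resting* quadruples, for which
$$G=0,\qquad(v,\lambda)\in\big((-\infty,0]\times\{0\}\big)\cup\big(\{0\}\times[0,r_n]\big).$$
The set $\mathcal E_n$ satisfies (P1). Indeed, if only the second quadruple is resting, then
$$\langle G,\xi-\xi'\rangle\le v(\lambda-r_n)\le(v-v')(\lambda-\lambda'),$$
and the other cases are immediate. Note that $\lambda>0$ implies $v\ge0$ in $\mathcal E_n$.

A *state* over $\xi$ consists of sequences $(V_n)_{n>\sigma}$, $(\lambda_n)_{n\ge\sigma}$ and $(G^n)_{n>\sigma}$. With $v_n=V_n-V_{n+1}$ and $\pi_n=\lambda_{n-1}-\lambda_n$, we require for $n>\sigma$ that
$$(\xi,G^n,v_n,\lambda_n)\in\mathcal E_n,\qquad V_n\le t_n,\qquad\pi_n\ge0,\qquad\pi_n(t_n-V_n)=0.\tag{4.2}$$
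We also require $V_n\to0$, and $G^n=0$, $\pi_n=0$ for all large $n$. Let $\mathcal R_\sigma$ consist of all quadruples
$$\Big(\xi,\ \sum_n(G^n+\pi_n\gamma_{\sigma,n}\mathbf e_n),\ \lambda_\sigma,\ V_{\sigma+1}+\epsilon_{\sigma+1}\Big)$$
that arise from states and whose last two entries are nonnegative with sum at most $1$. Since $\pi_n\le1$, (P3) follows.

*Proof of (P1).* Let $\Delta$ denote the difference between two states. Complementarity gives $\Delta\pi_n\Delta t_n\le\Delta\pi_n\Delta V_n$. For large $N$, therefore,
$$\langle\Delta G,\Delta\xi\rangle\le\sum_{n=\sigma+1}^N(\Delta v_n\Delta\lambda_n+\Delta\pi_n\Delta V_n)=\Delta V_{\sigma+1}\Delta\lambda_\sigma-\Delta V_{N+1}\Delta\lambda_N .$$
The last term tends to $0$.

*Proof of (P2).* The resting state $\lambda_n=0$, $V_n=-\epsilon_n$ gives $(\xi,0,0,0)$. Now fix $\xi$ and $\rho$, and put
$$u_n=\min\{0,\inf_{j\ge n}t_j\}\in[-\epsilon_n,0].$$
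Given $N>\sigma$, we first solve (4.2) for $n\le N$ with
$$V_{N+1}=u_{N+1},\qquad V_{\sigma+1}+\lambda_\sigma=\rho-\epsilon_{\sigma+1}.\tag{4.3}$$

A monotone subset of $\mathbb R^2$ is maximal exactly when it meets every line $v+\lambda=\text{const}$. Hence the pairs $(v,\lambda)$ of $\mathcal E_n$ over $\xi$, prolonged from their upper end by a vertical ray, form a maximal monotone curve.

Start from $\Gamma_{N+1}=\{u_{N+1}\}\times\mathbb R$. The set $\Gamma_n$ of attainable pairs $(V_n,\lambda_{n-1})$ is obtained from $\Gamma_{n+1}$ in two steps. We add the $n$th curve in the first coordinate, and then add the normal cone of $(-\infty,t_n]$ in the second. On $\mathbb R$, the sum of two maximal monotone operators with intersecting domains is maximal monotone. By induction, $\Gamma_n$ is maximal monotone and contains $(-\infty,u_n]\times\{0\}$ for $n\le N$. So (4.3) can be met, and comparison with $(-\epsilon_{\sigma+1},0)$ gives $V_{\sigma+1}+\epsilon_{\sigma+1}\ge0$.

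The added rays are not used. If $\lambda_n>0$, then $v_j\ge0$ for $j\le n$, while $V_{n+1}\ge u_{n+1}\ge-\epsilon_{\sigma+1}$. Thus $v_n+\lambda_n\le\rho\le1$.

Extend this finite solution by $V_n=u_n$, $\lambda_n=\lambda_N$ and $G^n=0$ for $n>N$. The result is a state provided that
$$\lambda_N=0,\qquad\text{or}\qquad u_{N+1}=0\ \text{ and }\ \lambda_N\le r_{N+1}.\tag{4.4}$$

*Case 1: some $t_n<0$.* As $t_n\ge-\epsilon_n$, there is a last index $N$ at which $\inf t_n$ is attained. Then $V_N\le t_N<u_{N+1}$. Hence $v_N<0$ and $\lambda_N=0$.

In the remaining cases all $t_n\ge0$, so all $u_n=0$. By (4.1), property (P4) applies to each $\mathcal S_n$, with a constant $c_n\le\epsilon_n$.

*Case 2: $\sigma$ has a marked child.* Let $N$ be the first one. Then $\lambda_N\le r_N+c_N\le r_{N+1}$, so (4.4) holds.

*Case 3: no child is marked, and $t_k<c_k+\dots+c_N$ for some $\sigma<k\le N$.* Since $v_k+\dots+v_N=V_k\le t_k$, some $j\in[k,N]$ has $v_j<c_j$. Then $\lambda_N\le\lambda_j\le r_j+\epsilon_j\le r_{N+1}$, so (4.4) holds.

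*Case 4: no child is marked, and $t_k\ge\sum_{n\ge k}c_n$ for all $k$.* Here we do not truncate, and we take all $\lambda_n$ equal to one number $\lambda$. For $\lambda>0$, the $n$th curve is the filled graph of a nondecreasing function of $\lambda$ with values in $[0,c_n]$, which vanishes for $\lambda<r_{\sigma+1}$. These functions have a uniformly convergent sum. Its filled graph, completed by $(-\infty,0]\times\{0\}$, is maximal monotone.

Choose the point $(V,\lambda)$ of this graph with $V+\lambda=\rho-\epsilon_{\sigma+1}$, and write $V=\sum v_n$ accordingly. If $\lambda=0$, take $v_n=0$ for $n>\sigma+1$. Again $v_n+\lambda\le1$, and $V_k=\sum_{n\ge k}v_n\le t_k$ defines a state, with all $G^n=0$.

*Proof of (P4).* Let $\xi\in Z_\sigma$. If $\lambda_{n-1}>0$, then $V_n\le V_{\sigma+1}\le1<t_n$. So all $\pi_n$ vanish, and all $G^n$ vanish by (4.1). By (P1), the last two entries of an element over $\xi$ are determined by their sum. It therefore suffices to inspect the states built above.

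If $\sigma$ is marked, Case 4 applies. Then
$$V_{\sigma+1}+\epsilon_{\sigma+1}\le c:=\epsilon_{\sigma+1}+\sum c_n\le\epsilon_\sigma .$$
The first inequality is an equality when $\lambda_\sigma>\epsilon_\sigma$, because then $\lambda_n-r_n>\epsilon_n$ for all $n$.

If $\sigma$ is unmarked, Case 2 applies, and $\lambda_\sigma\le c:=r_N+c_N\le\epsilon_\sigma$. When $V_{\sigma+1}+\epsilon_{\sigma+1}>\epsilon_\sigma$, we have $v_N>\epsilon_\sigma-r_N>\epsilon_N$, and so $\lambda_\sigma=c$.

*Proof of (P5).* If $\xi_N\le\kappa_N$, then $V_N\le t_N\le-2\epsilon_{N+1}$. Suppose $\lambda_N>0$. If $j>N$ is the first index with $\lambda_j=0$, then $V_N\ge V_j=t_j\ge-\epsilon_{N+1}$. If there is no such index, then $V_N\ge0$. Both are impossible.

Thus $\lambda_n=0$ and $G^n=0$ for $n\ge N$. Conversely, any $V_N\le t_N$ can be continued at rest by $V_n=-\epsilon_n$ for $n>N$. The elements over $\xi$ are therefore described by (4.2) for $n<N$, the last three conditions of (4.2) for $n=N$, and $\lambda_N=0$. Downward induction on $\sigma<N$ proves (P5). ∎

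Put $\omega=1+h_0-\min h_0$. This function is convex and lower semicontinuous with domain $X$, and $\omega(x)\ge1+\frac12\|x-J0\|^2$.

**Lemma 4.3.** *If $y\in X\setminus\operatorname{icr}X$, there is $z\in X$ with the following property. For all $\Gamma,\beta>0$, some continuous affine function $\ell$ satisfies $\ell\ge-\beta\omega$, $\ell(y)\le\beta$ and $\ell(z)=\Gamma$.*

**Proof.** Choose $z$ so that $y_\theta=y-\theta(z-y)\notin X$ for all $\theta>0$. The function $\theta\omega$ is the supremum of its continuous affine minorants. Hence there is a continuous affine $\ell\ge-\theta\omega$ with $\ell(y_\theta)\le-1$, that is,
$$\theta\ell(z)\ge1+(1+\theta)\ell(y).$$
For small $\theta$, this gives $\ell(z)\ge1$ and $\ell(y)\le\theta\ell(z)$. Take also $\theta\le\beta/\Gamma$, and multiply $\ell$ by $\Gamma/\ell(z)$. ∎

**Proof of Theorem 4.1.** The set $X$ is not a singleton, and the range of $J$ is dense in $X$. So there is $e\in H$ with $p_1=J(-e)\ne p_0=J0$. Put $\varepsilon_\varphi=\|p_0-p_1\|/5$. By (2.3), there is $\eta>0$ such that, for $i=0,1$ and every single-valued monotone $M$,
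$$\|z-p_i\|\le\eta,\ \ \varphi(z)\le\varphi(p_i)+\eta,\ \ \|M(z)-ie\|\le\eta\ \Longrightarrow\ \|x^*-p_i\|\le\tfrac14\|p_0-p_1\|.\tag{4.5}$$
Choose $\epsilon\le\frac12$ with $4\epsilon\|e\|\le\eta$. Choose $\Lambda>0$ so large that $\ell_0(x)=\frac12+\langle e,x\rangle/\Lambda$ is within $\epsilon$ of $\frac12$ on the closed $\eta$-balls about $p_0$ and $p_1$.

*The operators.* Let $\ell_1,\ell_2,\dots$ be continuous affine functions, only finitely many of which are negative at any point of $X$. Let $\mathcal T$ be well founded. For $x\in X$, let $\xi_0$ be the projection of $\ell_0(x)$ onto $[0,1]$, and put $\xi_n=\max\{\ell_n(x),0\}$ for $n\ge1$.

Using one fixed choice function, select a triple $(G,v,\lambda)$ of $\mathcal R_0$ over $(\xi_n)_{n\ge1}$ with $v+\lambda=\xi_0$. Put $G_0=-\lambda$. For two points of $X$, (P1) gives
$$\sum_{n\ge0}\Delta G_n\Delta\xi_n\le-(\Delta\lambda)^2\le0 .$$

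We have $-1\le G_0\le C_0:=0$ and $0\le G_n\le C_n:=\sum_{\tau<n}\gamma_{\tau,n}$. Set $\Phi_n=C_n$ if $\ell_n(x)<0$, set $\Phi_0=-1$ if $\ell_0(x)>1$, and set $\Phi_n=G_n$ otherwise. Then
$$\Delta\Phi_n\Delta\ell_n-\Delta G_n\Delta\xi_n=\Delta\Phi_n\,\Delta(\ell_n-\xi_n)+\Delta(\Phi_n-G_n)\,\Delta\xi_n\le0 .$$
Both terms are nonpositive because, wherever $\ell_n\ne\xi_n$, the numbers $\Phi_n$ and $\xi_n$ lie at opposite ends of their ranges. Hence the finite sum
$$M_{\mathcal T}(x)=-2\Lambda\sum_{n\ge0}\Phi_n\nabla\ell_n$$
defines a monotone map on $X$.

*Choice of the $\ell_n$.* Fix a Borel method and a small $\delta\in(0,1)$. Let $Y_n$ be the set of its possible $n$th queries as $\mathcal T$ varies. We choose increasing numbers $R_n\ge n$, points $z_n\in X$ and functions $\ell_n$ such that, with $\delta_n=\delta2^{-n}/\omega(z_n)$,

1. $\ell_n\ge-\omega$, and $\ell_n\ge0$ on $\{\omega\le R_n\}$;
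2. $Y_n\subset W_n:=\{\omega<R_n,\ \ell_n<\kappa_n\}$;
3. $\delta_n\ell_n(z_n)\ge3/\epsilon_n+\omega(p_0)+\omega(p_1)+1$.

By (P5) and condition 1 for later indices, the restriction of $M_{\mathcal T}$ to $W_n$ depends only on $\ell_0,\dots,\ell_n$ and $\mathcal T|n$. So once $\ell_1,\dots,\ell_{n-1}$ are chosen, $Y_n$ is finite and independent of all later choices.

Choose $R_n$ also larger than $\max_{Y_n}\omega$. Apply Lemma 4.3 to the barycenter of $Y_n$, obtaining $z_n$ and $\ell$, and put $\ell_n=\ell+\beta R_n$. On $Y_n$, this function is nonnegative and has mean at most $\beta(1+R_n)$. A large $\Gamma$ and a small $\beta$ give conditions 1–3. Condition 1 also ensures that only finitely many $\ell_n$ are negative at any point of $X$.

*The solutions.* For $i=0,1$, put
$$z^{(i)}=\Big(1-\sum\delta_n\Big)p_i+\sum\delta_nz_n .$$
Since $\sum\delta_n\omega(z_n)=\delta$, we have $\|z^{(i)}-p_i\|\le C\delta$ and $\varphi(z^{(i)})\le\varphi(p_i)+C\delta$, where $C$ depends only on $\varphi$ and $e$. We take $\delta\le\eta/C$.

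Conditions 1 and 3 give $\ell_n(z^{(i)})\ge3/\epsilon_n$ for $n\ge1$. The corresponding $\xi$ thus lies in $Z_0$, and (P4) gives $M_{\mathcal T}(z^{(i)})=2\lambda e$. If the root is marked, then $\lambda\le\epsilon$. If it is unmarked, then $|\lambda-\frac12|\le2\epsilon$. By (4.5), the weak solution is within $\frac14\|p_0-p_1\|$ of $p_0$ in the first case, and of $p_1$ in the second.

The first $n$ answers depend only on $\mathcal T|n$. This defines a sequence of answers for every tree, well founded or not, and preimages of sets in $\Sigma$ under this map are Borel. So the trees whose output is nearer to $p_0$ than to $p_1$ form a Borel set. If the error never exceeded $\varepsilon_\varphi$, this set would contradict Lemma 4.1. ∎

**Remark 4.1.** Let $\varphi$ be the indicator function of a closed convex set with empty intrinsic core. Let $\widehat M(x)$ be the set of vectors related to $M_{\mathcal T}$ at $x$. It is monotone by (R1). Lemma 2.1, applied to the translates $M_{\mathcal T}-z$, shows that $I+\widehat M$ is onto. So $\widehat M$ is maximal monotone and its weak solution is exact.

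Every segment in $X$ starting at $y\in W_n$ has an initial piece in $W_n$. Hence $\widehat M(y)$ depends only on the restriction of $M_{\mathcal T}$ to $W_n$. For such $\varphi$, Theorem 4.1 therefore holds for exact solutions of maximal monotone problems, even if each query returns the whole set $\widehat M(y)$.

## 5. ITERATIVE ALGORITHM

We now show that the hypothesis of Theorem 4.1 is sharp. The algorithm is a Galerkin method whose subproblems are solved by averaged projection steps, as in [8,16].

**Algorithm 5.1.** For $n=1,2,\dots$, take any $m_i\in M(d_i)$, $i\le n$, and put
$$C=1+\max_{i,l\le n}\big[\langle d_i+m_i,d_i-d_l\rangle+\varphi(d_i)-\varphi(d_l)\big],$$
$$\delta=\frac1{2n^2C},\qquad L=\frac{\sqrt n\,C}\delta,\qquad\alpha=\frac1{nL^2},\qquad N=\lceil n^2L^2\rceil .$$
Let $\Pi$ be the projection of $\mathbb R^n$ onto $\{\lambda:\sum\lambda_i=1,\ \lambda_i\ge\delta\}$. Start from $\lambda^1=(1/n,\dots,1/n)$. For $j\le N$, put $x^j=\sum_i\lambda_i^jd_i$, take any $m^j\in M(x^j)$, and compute
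$$G_i^j=\langle x^j+m^j,d_i-x^j\rangle+\varphi(d_i)-\sum_l\lambda_l^j\varphi(d_l),\qquad\lambda^{j+1}=\Pi(\lambda^j-\alpha G^j).$$
Return $x_n=\frac1N\sum_jx^j$.

**Lemma 5.1.** *If $(y,\tau)\in D$, then for all large $n$,*
$$\frac1N\sum_j\big[\langle x^j+m^j,x^j-y\rangle+\varphi(x^j)\big]\le\tau+\frac4n .\tag{5.1}$$

**Proof.** Monotonicity gives $G_i^j\le C$, and $\langle G^j,\lambda^j\rangle=0$. Hence $G_i^j\ge-C/\delta$ and $\|G^j\|\le L$.

For large $n$ there is a probability vector $\nu\in\mathbb R^n$ with $y=\sum\nu_id_i$ and $\tau\ge\sum\nu_i\varphi(d_i)$. Put $\nu'=(1-n\delta)\nu+\delta(1,\dots,1)$. Then
$$\|\lambda^{j+1}-\nu'\|^2\le\|\lambda^j-\nu'\|^2+2\alpha\langle G^j,\nu'\rangle+\alpha^2L^2 .$$
Summing, we find that the mean $\bar G$ of the $G^j$ satisfies $-\langle\bar G,\nu'\rangle\le3/(2n)$. Thus
$$-(1-n\delta)\langle\bar G,\nu\rangle\le\frac3{2n}+n\delta C=\frac2n .$$
Since $n\delta\le\frac12$ and $\varphi$ is convex, (5.1) follows. ∎

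## 6. CONVERGENCE THEOREM

**Theorem 6.1.** *The sequence $\{x_n\}$ of Algorithm 5.1 converges strongly to the weak solution in each of the following cases:*

(a) *one of the $d_i$ belongs to $\operatorname{icr}X$;*

(b) *$M$ is single-valued and radially continuous;*

(c) *$M$ is of saddle type.*

We need two definitions and two lemmas.

**Definition 6.1.** *For a monotone map $m$, put $\phi_{x,y}(s)=\langle m(x+s(y-x)),y-x\rangle$, a nondecreasing function of $s\in[0,1]$. The map $m$ is radially continuous if all these functions are continuous.*

**Definition 6.2.** *The operator $M$ is of saddle type if there is $B:X\times X\to\mathbb R$ such that $B(x,y)=-B(y,x)$, each $B(x,\cdot)$ has a subgradient at every point of $X$, and $M(x)$ consists of subgradients of $B(x,\cdot)$ at $x$.*

Subdifferentials correspond to $B(x,y)=\psi(y)-\psi(x)$. Saddle operators of convex–concave functions $\mathcal L$ on a product $X=X_1\times X_2$ correspond to $B(x,y)=\mathcal L(y_1,x_2)-\mathcal L(x_1,y_2)$.

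In both lemmas, $K$ is a closed convex subset of a Hilbert space, and $U(x,r)$ is an open ball.

**Lemma 6.1.** *Let $\psi:K\to\mathbb R$ have a subgradient at every point, and let $C\subset K$ be dense. Then every $x\in K$ is a limit of points $y_j\in C$ with $\limsup\psi(y_j)\le\psi(x)$.*

**Proof.** Call $x$ bad if $\psi\ge\psi(x)+c$ on $C\cap U(x,r)$ for some $c,r>0$. The closed sets
$$A_R=\{p\in K:\psi\ge\psi(p)-R\|\cdot-p\|\}$$
cover $K$. Suppose bad points exist. Baire's theorem, applied to their closure, gives a bad $x$ and numbers $R,c,r$ such that all bad points of $U(x,r)$ lie in $A_R$. We may assume $Rr<c/2$.

Take $y\in C\cap U(x,r)$. Since $\psi$ is continuous on $[x,y]$, some $p\in[x,y]$ has $\psi(p)=\psi(x)+c/2$. This point is bad and does not lie in $A_R$, a contradiction. ∎

**Lemma 6.2.** *Let $m$ be a monotone map on $K$, let $C\subset K$ be convex, and let $x\in\overline C$. Then $\inf_{y\in C}\phi_{x,y}(s)\le0$ for $0<s<1$. If $m$ is radially continuous, this also holds for $s=1$.*

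**Proof.** Call the values of $s$ in the statement admissible. Call $x$ bad if the assertion fails for some $C$ and some admissible $s$. If bad points exist, (R2) and Baire's theorem give a bad $x$ and numbers $R,r$ such that all bad points of $U(x,r)$ lie in $K_R(m)$.

Write $\phi_y=\phi_{x,y}$, and let $\phi_y(s_0)\ge c>0$ on $C$. Shrinking $r$ and $C$, we may assume $C\subset U(x,r)$ and $\max\{R,\|m(x)\|\}\,r<c/2$. Put $\beta(s)=\inf_{y\in C}\phi_y(s)$.

Let $y\in C$ and $0<s<1$, and suppose $\phi_y(s^-)>c/2$ for some $s^-<s$. We claim that
$$s'\beta(s')\le s\,\phi_y(s'')\qquad\text{for all admissible }s',s''>s.\tag{6.1}$$
The point $p=x+s(y-x)$ is not in $K_R(m)$, so it is not bad. Apply this to the sets $sy+(1-s)(C\cap U(x,1/j))$, with parameter $(s'-s)/(1-s)$. We obtain $y_j\in C$ with $y_j\to x$ such that $v_j=p+(s'-s)(y_j-x)$ satisfies $\langle m(v_j),v_j-p\rangle\le1/j$.

Monotonicity between $v_j$ and $x+s''(y-x)$ then gives $\limsup\langle m(v_j),y-x\rangle\le\phi_y(s'')$. Hence
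$$\limsup\langle m(v_j),v_j-x\rangle\le s\,\phi_y(s'').$$
On the other hand, $v_j\in x+s'(C-x)$, so $\langle m(v_j),v_j-x\rangle\ge s'\beta(s')$. This proves (6.1).

If $s_0<1$, take $s_0<s<s'=s''<1$ and minimize over $y$. We get $s'\beta(s')\le s\beta(s')$, which is impossible because $c\le\beta(s')<\infty$.

If $s_0=1$, fix $y$. By continuity, there are $s^-<s<s''$ at which $\phi_y$ takes values in $(c/2,c)$. Then (6.1) with $s'=1$ gives $c<c$. ∎

**Proof of Theorem 6.1.** In cases (a) and (b), fix a selection $m$ of $M$ and put $B(y,x)=\langle m(y),x-y\rangle$. In all three cases $\langle m^j,x^j-y\rangle\ge B(y,x^j)$, and $B(y,\cdot)$ is a supremum of continuous affine functions on $X$. By (5.1) and convexity, each $(y,\tau)\in D$ satisfies, for large $n$,
$$\langle x_n,x_n-y\rangle+B(y,x_n)+\varphi(x_n)\le\tau+4/n .$$
So $\{x_n\}$ is bounded and $\{\varphi(x_n)\}$ is bounded above. Consider a subsequence with $x_n\rightharpoonup\bar x$ and $\|x_n-\bar x\|^2\to\ell$. Then $\bar x\in X$ and
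$$\ell+\langle\bar x,\bar x-y\rangle+B(y,\bar x)+\varphi(\bar x)\le\tau,\qquad\forall\,(y,\tau)\in D.\tag{6.2}$$
It suffices to show that $\ell=0$ and $\bar x=x^*$. Put $K=\operatorname{epi}\varphi$ and $\bar u=(\bar x,\varphi(\bar x))$.

In case (c), Lemma 6.1 with $\psi(y,\tau)=B(\bar x,y)$ extends (6.2) to $K$. At $\bar u$ this gives $\ell=0$. Since $B(y,\bar x)\ge\langle m,\bar x-y\rangle$ for $m\in M(y)$, it also gives (2.2).

In cases (a) and (b), the map $\tilde m(y,\tau)=(\bar x+m(y),1)$ is monotone on $K$. Inequality (6.2) says that $\langle\tilde m(v),v-\bar u\rangle\ge\ell$ on $D$. We claim that every $u\in K$ admits points $v_j\in D$ with
$$v_j\to u,\qquad\limsup\langle\tilde m(v_j),v_j-u\rangle\le0.\tag{6.3}$$
In case (b) this is Lemma 6.2 with $C=D\cap U(u,1/j)$.

In case (a), the point $(d_i,\varphi(d_i)+1)$ lies in $D\cap\operatorname{icr}K$, because $\varphi$ is continuous at $d_i$ along each line joining $d_i$ to another point of $X$. Translate this point to the origin. Given $0<\rho<1$ and $\eta>0$, the convex set
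$$\{\rho u+(\rho/s)(d-u):d\in D\cap U(u,\eta)\}$$
lies in $K$ for $s<1$ close to $1$, since a negative multiple of $u$ belongs to $K$. Lemma 6.2 at $\rho u$ gives $v=\rho d\in D$ with $\langle\tilde m(v),v-\rho u\rangle\le\eta$. By monotonicity,
$$\rho\langle\tilde m(v),v-u\rangle\le\eta-(1-\rho)\langle\tilde m(v),v\rangle\le\eta+(1-\rho)\|\tilde m(0)\|\,\|v\| .$$
Letting $\rho\to1$ and $\eta\to0$ proves (6.3).

Applying (6.3) at $\bar u$ gives $\ell=0$. For $u\in K$, apply it at $p=(u+\bar u)/2$. Then
$$\langle\tilde m(u),u-v_j\rangle\ge\langle\tilde m(v_j),v_j-\bar u\rangle-2\langle\tilde m(v_j),v_j-p\rangle,$$
and the limit gives $\langle\tilde m(u),u-\bar u\rangle\ge0$. This is (2.2) for the selection $m$, so $\bar x=x^*$ by Lemma 2.1. ∎

Theorems 4.1 and 6.1(a) leave no intermediate case.

**Corollary 6.1.** *For a given $\varphi$, either one strongly convergent algorithm finds the weak solution for every relaxed Lipschitz operator on $\operatorname{dom}\varphi$, or no Borel method does. The first alternative holds exactly when $\operatorname{icr}(\operatorname{dom}\varphi)\ne\emptyset$.*
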